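# Stable tail plots and nearly parametric estimation of extreme risk for heavy tails with power expansions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tail index estimators are often combined linearly, and their threshold is often read from a stable part of their plot. We show that choosing weights and threshold together, so that the stable part is as long as possible, removes any finite number of power-type bias terms. Suppose that the log tail quantile function has an expansion in powers with remainder $O(t^{-\beta})$, where $\beta$, the number of terms and their possibly complex exponents are all unknown. For independent or geometrically mixing data, a single procedure estimates the tail index and extreme quantiles at the rate $n^{-\beta/(2\beta+1)}$, up to logarithms of the sample size and of the tail probability. The same holds for extreme expectiles and Expected Shortfall if the index is below one and the left tail is square integrable. For the index, this exponent is optimal even when the power terms are absent. For Student, Fréchet and Burr samples, and for Gaussian GARCH(1,1) series, the error on the index is $O_{\mathbb P}(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. For independent data we also obtain confidence intervals that are valid after the selection of the weights.

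**JEL Classifications:** C13, C14.

**Keywords:** Adaptive estimation, Bias reduction, Expected Shortfall, Expectile, Extrapolation, Heavy tails, Tail index, Threshold selection.

## 1 Introduction

Let $Y$ be a loss with distribution function $F$ and quantiles $q_\tau$. If $Y$ is integrable, its expectile $\xi_\tau$ solves
$$(2\tau-1)\,\mathbb E(Y-\xi_\tau)_+=(1-\tau)(\xi_\tau-\mathbb EY).\tag{1}$$
Averaging quantiles or expectiles over the levels in $(\tau,1)$ gives two forms of Expected Shortfall, $\mathrm{QES}_\tau$ and $\mathrm{XES}_\tau$. When $1-\tau$ is of order $1/n$ or smaller, these four risk measures have to be extrapolated from a sample of size $n$. For heavy tails this is done with an estimate of the tail index $\gamma$, following Hill [17] and Weissman [23].

The accuracy of this approach is limited by bias. If $U(t)=q_{1-1/t}$ differs from a multiple of $t^\gamma$ by a relative error of order $t^\rho$, with $\rho<0$, the Hill estimator converges at best at the rate $n^{-|\rho|/(2|\rho|+1)}$. This is optimal when only the size of that error is known (Hall and Welsh [16]). Data-driven thresholds reach this rate, at worst up to an iterated logarithm (Drees and Kaufmann [11], Carpentier and Kim [6], Boucheron and Thomas [5]). Belzile and Davison [4] review threshold selection.

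Bias reduction goes one step further by estimating $\rho$ and removing the first correction. See Feuerverger and Hall [12], Beirlant *et al.* [2] and Gomes *et al.* [15] for independent data, de Haan *et al.* [10] and Chavez-Demoulin and Guillou [7] for time series, and Girard *et al.* [14] for expectiles. The next correction then governs the rate. For the Student law with three degrees of freedom, the two theories give $n^{-2/7}$ and $n^{-4/11}$. Closest in aim to the present work, Allouche *et al.* [1] fit several correction terms with a neural network and bound its approximation error. We know of no published estimator proved to adapt to an unknown number of terms with unknown exponents.

Our starting point is the paper of Daouia, Girard and Stupfler [9]. Their expectHill estimator is a linear combination of two tail index estimators, and its bias involves two different powers of the threshold. They choose the weight by variance considerations or by simulation, and then choose the threshold by stability of the plot. We ask what stability can achieve if it also chooses the weights.

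Section 2 presents the model. Section 3 selects, among combinations of elementary estimators at dyadic thresholds, the one whose plot has the longest plateau. The selected weights define a recurrence that extends the empirical quantile function beyond the data. Theorem 1 is a finite-sample oracle inequality for the index and for the whole extrapolated tail. Theorem 2 deduces that power terms do not affect the exponent of the rate, which depends only on the remainder of the expansion. Theorem 3 shows that this rate is optimal and that deterministic weights on log-spacings cannot attain it. Theorem 4 gives a Gaussian limit after selection for independent data. Section 4 treats the four risk measures in Theorem 5. Section 5 verifies the assumptions, for every $\beta$, in standard actuarial and financial models. Proofs are in the Supplementary Material.

Three ideas are borrowed. Removing geometric error terms by a fitted recurrence goes back to Shanks [22]. Comparing a candidate with all noisier ones is Lepski's principle [19]. Analysing a fitted filter by commuting it with an ideal one is a technique of Juditsky and Nemirovski [18]. The additional point here is that the recurrence can be taken to be a contraction. This is a convex constraint, and it controls extrapolation over an unbounded range.

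## 2 Statistical model and basic tools

Write $\lg=\log_2$, and $\ell(u)=\lg U(2^u)$ wherever $U(2^u)>0$. Let $\mathcal A$ be the set of real functions that are finite sums
$$b(u)=\sum_j\pi_j(u)\,2^{\rho_ju},\qquad \operatorname{Re}\rho_j<0,$$
with distinct complex exponents $\rho_j$ and polynomials $\pi_j$. The *order* of $b$ is $\sum_j(1+\deg\pi_j)$. For $\beta>0$, our rates use the following condition.

**$\mathcal P(\beta)$** There are $\gamma>0$, $c\in\mathbb R$, $K\ge1$ and $b\in\mathcal A$ such that
$$|\ell(u)-\gamma u-c-b(u)|\le K2^{-\beta u}\quad\text{and}\quad |b'(u)|\le1\qquad\text{for }u\ge K.$$

The bound on $b'$ can always be met by enlarging $K$. The case $b=0$ is a quantile version of the model in [16]. The condition allows discontinuous $F$ and oscillating corrections. It excludes a nonconvergent leading factor, as in $U(t)=t^\gamma\log t$.

We observe $Y_1,\dots,Y_n$ with common distribution $F$ and order statistics $Y_{1,n}\le\dots\le Y_{n,n}$. Write $Y_i=U(1/V_i)$ with $V_i$ uniform on $(0,1)$, using independent randomization at the atoms of $F$. Then $Y_{n-k,n}=U(1/V_{k+1,n})$. Dependence enters through the event
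$$\Omega_n(\mu)=\big\{|nV_{k,n}-k|\le\mu\sqrt k\ \text{ for all integers }\mu^2\le k\le n\big\},\qquad\mu\ge1 .$$
We call a sequence *geometrically mixing* if it is stationary and its strong mixing coefficients decay geometrically. This includes independent samples.

**Lemma 1.** *(i) For independent data, $\mathbb P(\Omega_n(\mu)^c)\le2ne^{-\mu^2/4}$ and $\mathbb P(\Omega_n(2\sqrt{\log\log n}))\to1$.*

*(ii) For geometrically mixing data, $\mathbb P(\Omega_n((\log n)^{5/2}))\to1$.*

For an integer $p\ge1$, let $G_p=\{g\in\mathbb R^p:\sum_l|g_l|\le1/2\}$. Define the commuting operators
$$\Delta f(u)=f(u)-f(u-1),\qquad P_gf(u)=f(u)-\sum_{l=1}^pg_lf(u-l).$$

**Lemma 2.** *For $d\ge1$ and $\bar\rho<0$ there is an integer $p_0(d,\bar\rho)$ with the following property. If $b\in\mathcal A$ has order at most $d$ and all $\operatorname{Re}\rho_j\le\bar\rho$, then for every $p\ge p_0(d,\bar\rho)$ some $g\in G_p$ satisfies $P_gb=0$.*

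## 3 Estimation of the tail index

### 3.1 The longest plateau

Set $x(u)=\lg Y_{n-\lfloor n2^{-u}\rfloor,n}$ wherever this order statistic is positive. If $k=n2^{-u}$ is an integer, then $\Delta x(u)=\lg(Y_{n-k,n}/Y_{n-2k,n})$ is an elementary estimator of $\gamma$. Each $g\in G_p$ gives a combined plot
$$\Gamma_g(u)=\frac{P_g\Delta x(u)}{1-\sum_lg_l}=\sum_{l=0}^pw_l(g)\,\Delta x(u-l),$$
whose weights satisfy $\sum_lw_l=1$ and $\sum_l|w_l|\le3$.

Fix a tolerance $\lambda\ge1$ and put
$$\delta(u)=\lambda\sqrt{2^u/n},\qquad J=\lfloor\lg(n/\lambda^2)\rfloor .$$
Let $m$ be an integer with $p+3\le m\le J$, and let $g\in G_p$. Call $(m,g)$ *stable* if $x(m-p-2)$ is defined and
$$|P_g\Delta^2x(u)|\le7\delta(u)\qquad\text{for all real }u\in(m,J].\tag{2}$$
In words, the increments of $\Gamma_g$ beyond $m$ stay at the noise level. Since $x$ is a step function, (2) is a finite system of linear inequalities in $g$.

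Let $\widehat m$ be the smallest $m$ occurring in a stable pair. Let $\widehat g$ be the vector of least Euclidean norm for which $(\widehat m,\widehat g)$ is stable. The tail index estimator is
$$\widehat\gamma=\Gamma_{\widehat g}(\widehat m).$$
To extrapolate, put $\widehat x=x$ up to $\widehat m$ and continue it recursively by
$$P_{\widehat g}\Delta^2\widehat x(u)=0,\qquad u>\widehat m .$$
Set $\widehat U(2^u)=2^{\widehat x(u)}$. When $\widehat g=0$ this is an extrapolation of Weissman type. If no pair is stable, we put $\widehat g=0$, $\widehat\gamma=0$ and $\widehat U=1$.

**Theorem 1.** *Let $L,\mu\ge1$ and $\lambda\ge6L\mu$. Let $m$ be an integer with $p+4\le m\le J-p$ such that $\ell$ is defined on $I=[m-p-3,\infty)$. Suppose that there are $g\in G_p$ and an $L$-Lipschitz function $\varphi$ on $I$ with $\Delta\varphi(u)\to\gamma$ as $u\to\infty$ and*
$$\sup_I|\ell-\varphi|\le\tfrac12\delta(m-p-2),\qquad \sup_{u>m}\sum_{i\ge0}|P_g\Delta^2\varphi(u+i)|\le\delta(m).\tag{3}$$
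*Then, on $\Omega_n(\mu)$, we have $\widehat m\le m$,*
$$|\widehat\gamma-\gamma|\le720\,\delta(m+p),$$
*and*
$$\left|\lg\frac{\widehat U(2^u)}{U(2^u)}\right|\le720\,\delta(m+p)\,(1+u-m)\qquad\text{for all }u\ge m .$$

**Remark 1.** No expansion is assumed here. If $\ell$ is Lipschitz one may take $\varphi=\ell$. The sum in (3) then measures how much the population version of $\Gamma_g$ still varies beyond $m$, and so controls its bias. Up to a constant and the factor $2^{p/2}$, the error is the noise level $\delta(m)$ at the best threshold for the best weights.

### 3.2 Rates of convergence and optimality

From now on $p$, $\lambda$ and $\mu$ may depend on $n$, with $2^p\lambda=n^{o(1)}$. Put
$$r_n=2^p(\lambda^2/n)^{\beta/(2\beta+1)} .$$

**Theorem 2.** *Assume $\mathcal P(\beta)$, with $b$ of order at most $d$ and all $\operatorname{Re}\rho_j\le\bar\rho<0$. Let $p\ge p_0(d,\bar\rho)$ and $\lambda\ge6(1+\gamma)\mu$. Then for $n\ge n_0$, on $\Omega_n(\mu)$,*
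$$|\widehat\gamma-\gamma|\le Cr_n\qquad\text{and}\qquad\left|\log\frac{\widehat U(t)}{U(t)}\right|\le Cr_n\log t\quad\text{for all }t\ge T_n .$$
*Here $T_n=n^{1/(2\beta+1)+o(1)}$, and $C$, $n_0$, $T_n$ depend only on $\beta$, $K$ and the sequences $p$, $\lambda$.*

The exponents need not be separated, and their coefficients may be arbitrarily small. The *default tuning*
$$p=\lceil\log\log n\rceil,\qquad\lambda=(\log n)^3$$
uses no information on the model. With $\mu=(\log n)^{5/2}$ it eventually meets the conditions of Theorem 2, so Lemma 1 gives the following.

**Corollary 1.** *For geometrically mixing data satisfying $\mathcal P(\beta)$, the default tuning gives*
$$\widehat\gamma-\gamma=O_{\mathbb P}\big((\log n)^4\,n^{-\beta/(2\beta+1)}\big).$$
*If $\mathcal P(\beta)$ holds for every $\beta$, then $\widehat\gamma-\gamma=O_{\mathbb P}(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

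Suppose next that the data are independent and that bounds $d$, $\bar\rho$ and $\gamma\le\gamma_0$ are given. Take $p=p_0(d,\bar\rho)$ and $\lambda=12(1+\gamma_0)\sqrt{\log\log n}$. For every $\beta$ and $K$, Theorem 2 then gives the uniform rate
$$v_n(\beta)=(\log\log n/n)^{\beta/(2\beta+1)} .$$
Part (i) of the next theorem shows that this cannot be improved even if $b=0$ is known. That part is in substance due to Carpentier and Kim [6], and we include a proof for our parametrization.

**Theorem 3.** *Let the data be independent and fix $\gamma_0>0$.*

*(i) Let $0<\beta_1<\beta_2$. Let $\mathcal F_\beta$ consist of the laws satisfying $\mathcal P(\beta)$ with $b=0$, $\gamma\le\gamma_0$ and $K=\max(1,\gamma_0/\beta_1)$. For any estimators $S_n$,*
$$\liminf_{n\to\infty}\ \sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{F\in\mathcal F_\beta}\mathbb P_F\big(|S_n-\gamma|\ge\gamma_0v_n(\beta)/8\big)\ge\tfrac12 .$$

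*(ii) Let $D\subset(-\infty,0)$ be a nondegenerate compact interval. Consider the Pareto law $U(t)=t^{\gamma_0}$ together with the laws $U(t)=t^{\gamma_0}\exp\{(t^\rho-1)/\rho\}$, $\rho\in D$. There are $c_0,\theta>0$ such that every estimator*
$$S_n=\sum_{i=1}^{n-1}a_{i,n}\,i\log(Y_{n-i+1,n}/Y_{n-i,n})$$
*with deterministic weights has root mean squared error at least $c_0n^{-(1-\theta)/2}$ at one of these laws.*

**Remark 2.** Part (ii) covers the Hill estimator and the kernel estimators of Csörgő *et al.* [8], with any deterministic kernel and threshold. On the same family, the default $\widehat\gamma$ clipped to $[0,\log n]$ has maximal root mean squared error $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$, by Theorem 2 and Lemma 1(i). Letting the data choose the weights therefore gains a power of $n$.

### 3.3 Confidence intervals after selection

Let $H(k)=k^{-1}\sum_{i=1}^k\log(Y_{n-i+1,n}/Y_{n-k,n})$ be the Hill estimator. With the selected weights $\widehat w_l=w_l(\widehat g)$, put
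$$\widehat H(k)=\sum_{l=0}^p\widehat w_lH(2^lk),\qquad\widehat\sigma^2=\sum_{l,l'=0}^p\widehat w_l\widehat w_{l'}2^{-\max(l,l')}.$$

**Theorem 4.** *Let the data be independent. Assume the conditions of Theorem 2 for large $n$, and $\mathbb P(\Omega_n(\mu))\to1$. If the deterministic sequence $k\to\infty$ satisfies $2^pk\,r_n^2\to0$, then*
$$\frac{\sqrt k\,(\widehat H(k)-\gamma)}{\gamma\,\widehat\sigma}\xrightarrow{d}\mathcal N(0,1).$$

Thus $\widehat H(k)(1\pm z\widehat\sigma/\sqrt k)$, with $z$ a Gaussian quantile, has asymptotically exact coverage, although the weights need not converge. Choosing $k$ requires a lower bound on $\beta$. If $\mathcal P(\beta)$ holds for every $\beta$, the default tuning allows any $k\to\infty$ with $k\le n^{1-\varepsilon}$ for some $\varepsilon>0$.

## 4 Extreme expectile and Expected Shortfall estimation

The quantile-based measures are estimated by
$$\widehat q_\tau=\widehat U\big(1/(1-\tau)\big),\qquad\widehat{\mathrm{QES}}_\tau=\frac1{1-\tau}\int_\tau^1\widehat q_t\,dt .$$
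For expectiles, note that $\mathbb E(Y-y)_+\ge v(\mathrm{QES}_{1-v}-y)$, with equality at $v=1-F(y)$. For $\tau>1/2$, equation (1) then gives the familiar representation
$$\xi_\tau=\max_{0<v\le1}\frac{(1-\tau)\mathbb EY+(2\tau-1)\,v\,\mathrm{QES}_{1-v}}{(1-\tau)+(2\tau-1)v}.\tag{4}$$
Define $\widehat\xi_\tau$ by substituting the sample mean $\overline Y_n$ and $\widehat{\mathrm{QES}}$ in (4), and maximizing over $(1-\tau)/\log n\le v\le(1-\tau)\log n$. Let $\widehat{\mathrm{XES}}_\tau=(1-\tau)^{-1}\int_\tau^1\widehat\xi_t\,dt$.

**Theorem 5.** *Let the data be geometrically mixing. Assume the conditions of Theorem 2 for large $n$, and $\mathbb P(\Omega_n(\mu))\to1$. For every $c_1>0$,*
$$\sup_{1-c_1/n\le\tau<1}\frac{|\log(\widehat R_\tau/R_\tau)|}{|\log(1-\tau)|}=O_{\mathbb P}(r_n)$$
*in each of the following cases:*

*(i) $R=q$;*

*(ii) $R=\mathrm{QES}$, provided $\gamma<1$;*

*(iii) $R=\xi$ or $R=\mathrm{XES}$, provided $\gamma<1$ and $\mathbb E[\min(Y,0)^2]<\infty$.*

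**Remark 3.** The bound is uniform over all extreme levels. It allows serial dependence and $1/2\le\gamma<1$, whereas the theory in [9] assumes independence and $\gamma<1/2$. An accurate index alone would not give this result. At the level $1-1/n$, the usual asymptotic proportionality between expectiles and quantiles has an error of order $n^{-\gamma}$ coming from the mean, and this can exceed $r_n$ by a power of $n$.

## 5 Applications

**Proposition 1.** *(i) Suppose that $1-F(y)=c_2\,y^{-1/\gamma}\{1+b_0(\lg y)+O(y^{-\beta/\gamma})\}$, with $c_2>0$ and $b_0\in\mathcal A$. Then $\mathcal P(\beta)$ holds.*

*(ii) Let $Y_t=\sigma_tZ_t$ be the stationary solution of*
$$\sigma_t^2=\omega+(a_1Z_{t-1}^2+a_2)\sigma_{t-1}^2,$$
*where the $Z_t$ are independent standard Gaussian, $\omega,a_1,a_2>0$ and $\mathbb E\log(a_1Z_0^2+a_2)<0$. Then the law of $Y_t$ satisfies $\mathcal P(\beta)$ for every $\beta$.*

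The Student, Fréchet and Burr survival functions are series in negative powers of $y$ for large $y$. Part (i) therefore applies to them for every $\beta$, and also to their shifts and finite mixtures. The process in (ii) is geometrically mixing (Francq and Zakoïan [13]).

In all these cases the same default procedure, without knowing the model, estimates $\gamma$ with error $O_{\mathbb P}(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Under the moment conditions of Theorem 5, it estimates the four risk measures with that relative error at every level $\tau=1-n^{-a}$, $a\ge1$.

**Remark 4.** The constants and the default tuning have not been optimized, and we make no claim about moderate sample sizes. Our results concern the rule (2), which differs from the moving-window rule used in [9].

## Supplementary Material

### A Proofs of the lemmas

**Proof of Lemma 1.** (i) The event $\{nV_{k,n}\le y\}$ says that a binomial variable with mean $y$ is at least $k$. For $k\ge\mu^2$, Chernoff's inequalities at $y=k\pm\mu\sqrt k$ bound each deviation probability by $e^{-\mu^2/4}$. A union bound gives the first claim.

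For the second, $(V_{k,n})_k$ has the law of $(\Sigma_k/\Sigma_{n+1})_k$, where the $\Sigma_k$ are partial sums of independent standard exponentials. By the law of the iterated logarithm, $\max_{k\le n}|\Sigma_k-k|/\sqrt k\le\frac32\sqrt{\log\log n}$ with probability tending to one. Since $n/\Sigma_{n+1}=1+O_{\mathbb P}(n^{-1/2})$, the claim follows.

(ii) The $V_i$ are geometrically mixing. For an interval $I\subset(0,n]$ with integer endpoints, let $N(I)=\#\{i:nV_i\in I\}$. The covariances of the indicators are bounded both by $|I|/n$ and by the mixing coefficients. Hence $\operatorname{Var}N(I)\le C|I|\log n$.

An interval $(0,k]$ with $k\le2^j$ is a union of at most $j+1$ disjoint dyadic intervals. The dyadic subintervals of $(0,2^j]$ have total length $(j+1)2^j$. By Cauchy–Schwarz,
$$\mathbb E\max_{k\le\min(2^j,n)}(N(0,k]-k)^2\le C2^j(j+1)^2\log n .$$
Dividing by $2^j$ and summing over $j$ gives $\max_{k\le n}|N(0,k]-k|/\sqrt k=O_{\mathbb P}(\log^2n)$.

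With probability tending to one this maximum is at most $\mu/8$, where $\mu=(\log n)^{5/2}$. For $k\ge\mu^2$ we then have
$$N\big(0,\lfloor k-\mu\sqrt k/2\rfloor\big]<k\le N\big(0,\min(n,\lceil k+\mu\sqrt k/2\rceil)\big],$$
which implies $|nV_{k,n}-k|\le\mu\sqrt k$. ∎

**Proof of Lemma 2.** Let $\chi(z)=\prod_j(z-2^{\rho_j})^{1+\deg\pi_j}$, multiplied by a power of $z$ so as to have degree $d$. It is a real polynomial because $b$ is real. Evaluated at the forward unit shift, it annihilates $b$.

For $p\ge d$, let $\sum_{i<d}c_{p,i}z^i$ be the remainder of $z^p$ modulo $\chi$. Then $b(u+p)=\sum_{i<d}c_{p,i}b(u+i)$. The vector $(c_{p,i})_i$ is a column of the $p$th power of the companion matrix of $\chi$. The possible companion matrices lie in a compact set of matrices with spectral radius at most $2^{\bar\rho}$. By Cauchy's formula on the circle of radius $(1+2^{\bar\rho})/2$, their powers tend to zero uniformly.

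So $\sum_i|c_{p,i}|\le1/2$ for all $p\ge p_0(d,\bar\rho)$. Take $g_{p-i}=c_{p,i}$ for $i<d$, and the other coordinates zero. ∎

### B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Work on $\Omega_n(\mu)$, and put $M=m+p$ and $\epsilon=\delta(M)$. A sum over an interval will mean a sum over the points of an arbitrary fixed progression $u+\mathbb Z$ in that interval.

We use three facts. First, $\sum_{i\ge0}\delta(u-i)\le4\delta(u)$. Second, for $g'\in G_p$ the coefficients of $P_{g'}\Delta^2$ have absolute sum at most $6$. Third, if $P_{g'}f=h$ on $(a,a']$, then
$$\sum_{(a,a']}|f|\le\sum_{(a-p,a]}|f|+2\sum_{(a,a']}|h| .\tag{5}$$
Indeed, the left side is at most $\frac12\sum_{(a-p,a']}|f|+\sum_{(a,a']}|h|$. The inequality extends to $a'=\infty$ by monotone convergence.

*Step 1: the noise.* Let $u\in[m-p-2,J]$, $\kappa=n2^{-u}$ and $k=\lfloor\kappa\rfloor+1$. Since $\kappa\ge\lambda^2\ge36\mu^2$,
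$$\left|\frac{nV_{k,n}}\kappa-1\right|\le\frac{\mu\sqrt{\kappa+1}+1}\kappa\le\frac{1.2\,\mu}{\sqrt\kappa}\le\frac15 .$$
So $u^*=-\lg V_{k,n}$ satisfies $|u^*-u|\le3\mu/\sqrt\kappa\le\delta(u)/(2L)\le1/2$. In particular $u^*\in I$, and $x(u)=\ell(u^*)$ is defined. By (3) and the Lipschitz property,
$$|x(u)-\varphi(u)|\le\delta(u)\qquad\text{on }[m-p-2,J].\tag{6}$$
Hence $|P_g\Delta^2x(u)|\le6\delta(u)+\delta(m)$ on $(m,J]$. The pair $(m,g)$ is stable, and $\widehat m\le m$.

*Step 2: a plateau of length $p$ persists.* Let $g'\in G_p$ be any vector satisfying the inequality in (2) on $(m,M]$, and put $\psi=P_{g'}\Delta^2\varphi$. By (6), $|\psi|\le13\delta$ on $(m,M]$, so $\sum_{(m,M]}|\psi|\le52\epsilon$.

On $(M,\infty)$ we have $P_g\psi=P_{g'}(P_g\Delta^2\varphi)$. By (3), the absolute values of the right side sum to at most $\frac32\delta(m)$. Applying (5) with $g$ gives
$$\sum_{(M,\infty)}|P_{g'}\Delta^2\varphi|\le55\epsilon .\tag{7}$$
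In particular this holds for $g'=\widehat g$.

*Step 3: the fit within the sample.* Let $e=x-\widehat x$ on $(\widehat m,J]$, and $e=0$ on $(-\infty,\widehat m]$. Then $P_{\widehat g}\Delta^2e=P_{\widehat g}\Delta^2x$ on $(\widehat m,J]$. By (2), (5) and two summations, for $u\le J$,
$$\sum_{i\ge0}|\Delta^2e(u-i)|\le56\delta(u),\qquad|\Delta e(u)|\le56\delta(u),\qquad|e(u)|\le224\delta(u).$$
Put $f=\varphi-\widehat x$. Together with (6), these bounds give
$$|f|\le225\epsilon\ \text{ and }\ |\Delta f|\le58\epsilon\ \text{ on }[m,M],\qquad\sum_{(m,M]}|\Delta^2f|\le72\epsilon .$$

*Step 4: extrapolation.* On $(M,\infty)$ we have $P_{\widehat g}\Delta^2f=P_{\widehat g}\Delta^2\varphi$. By (5) and (7), $\sum_{(M,\infty)}|\Delta^2f|\le182\epsilon$. For $u>M$ it follows that
$$|\Delta f(u)|\le240\epsilon,\qquad|f(u)|\le225\epsilon+240\epsilon(1+u-M).$$
Adding $|\ell-\varphi|\le\epsilon/2$ proves the bound on $\widehat U$.

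Finally, the recurrence gives $P_{\widehat g}\Delta\widehat x(\widehat m+i)=(1-\sum_l\widehat g_l)\widehat\gamma$ for all integers $i\ge0$. Therefore
$$\Big(1-\sum_l\widehat g_l\Big)(\gamma-\widehat\gamma)=\lim_{i\to\infty}P_{\widehat g}\Delta f(\widehat m+i).$$
The right side has modulus at most $360\epsilon$, and the first factor on the left is at least $1/2$. ∎

**Proof of Theorem 2.** Take $\varphi(u)=\gamma u+c+b(u)$ and $L=1+\gamma$. Lemma 2 provides $g\in G_p$ with $P_g\Delta^2\varphi=0$.

Let $m_0$ be the least integer with $K2^{-\beta(m_0-1)}\le\delta(m_0)/2$, and let $m=m_0+p+2$. Then
$$2^{m_0}\asymp(n/\lambda^2)^{1/(2\beta+1)},\qquad\delta(m+p)=2^{p+1}\delta(m_0)\asymp r_n\to0,$$
with constants depending only on $\beta$ and $K$. For large $n$ we thus have $m_0-1\ge K$ and $m+p\le J$, and (3) holds. Apply Theorem 1 and take $T_n=2^m$. ∎

### C Proof of Theorem 3

(i) Put $a=\frac14\log\log n$ and $N=\lfloor\sqrt{\log n}\rfloor$. Take $N$ equally spaced points $\beta^{(j)}$ spanning $[\beta_1,\beta_2]$, and set
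$$s_j=\frac{\log(n/a)}{2\beta^{(j)}+1},\qquad\eta_j=e^{-\beta^{(j)}s_j}=\sqrt{a/n}\;e^{s_j/2}.$$
Under $F_0$, let $\gamma_0^{-1}\log Y$ be standard exponential. Under $F_j$, let it have hazard rate $1$ on $(0,s_j)$ and $1+\eta_j$ afterwards.

The index of $F_j$ is $\gamma_j=\gamma_0/(1+\eta_j)$. With $u_j=s_j/\log2$, its remainder in $\mathcal P(\beta^{(j)})$ is at most $\gamma_0\eta_j(u_j-u)_+\le K2^{-\beta^{(j)}u}$. So $F_j\in\mathcal F_{\beta^{(j)}}$, while $F_0\in\mathcal F_{\beta_2}$.

Let $f_j=dF_j/dF_0$. For $s_i\le s_j$, direct integration gives
$$\mathbb E_0f_if_j-1=\frac{\eta_i\eta_j\,e^{-s_j-\eta_i(s_j-s_i)}}{1+\eta_i+\eta_j}\le\frac an\,e^{-(s_j-s_i)/2}.$$
Distinct $s_j$ are at least $c'\sqrt{\log n}$ apart, for some $c'>0$. The likelihood ratio of $N^{-1}\sum_jF_j^{\otimes n}$ with respect to $F_0^{\otimes n}$ therefore has second moment at most
$$e^a/N+\exp\big(ae^{-c'\sqrt{\log n}/2}\big)\to1 .$$
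Hence the total variation distance between these two laws tends to zero.

Let $B=\{|S_n-\gamma_0|<\gamma_0v_n(\beta_2)/8\}$. Then $\mathbb P_0(B^c)+N^{-1}\sum_j\mathbb P_j(B)\to1$. Since $\gamma_0-\gamma_j\ge\gamma_0v_n(\beta^{(j)})/4$, on $B$ we have $|S_n-\gamma_j|\ge\gamma_0v_n(\beta^{(j)})/8$ for every $j\ge1$. The claim follows.

(ii) The function $\Phi(s)=\sum_ia_{i,n}\mathbb EV_{i,n}^s$ is analytic for $\operatorname{Re}s>-1/2$. By Cauchy–Schwarz,
$$|\Phi(s)|^2\le\frac{n\sum_ia_{i,n}^2}{1+2\operatorname{Re}s}.$$
At the Pareto law, the mean squared error of $S_n$ is $\gamma_0^2\{(\Phi(0)-1)^2+\sum_ia_{i,n}^2\}$. Since $\mathbb EV_{i+1,n}^s=(1+s/i)\mathbb EV_{i,n}^s$, the bias at the law with exponent $\rho$ is $\gamma_0(\Phi(0)-1)+\Phi(-\rho)$.

Suppose that all the root mean squared errors are at most $\varrho$. Then $|\Phi(0)|\ge1-\varrho/\gamma_0$. Also $|\Phi|\le2\varrho$ on $-D$, and $|\Phi|\le\sqrt{2n}\,\varrho/\gamma_0$ for $\operatorname{Re}s\ge-1/4$.

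Let $\theta\in(0,1)$ be the harmonic measure at $0$ of the slit $-D$ in the domain $\{\operatorname{Re}s>-1/4\}\setminus(-D)$. The two-constants theorem (Ransford [21], Section 4.3) states that an analytic function bounded by $M_1$ in this domain and by $M_2$ on the slit is bounded at $0$ by $M_1^{1-\theta}M_2^\theta$. Thus
$$1-\varrho/\gamma_0\le(\sqrt{2n}/\gamma_0)^{1-\theta}\,2^\theta\varrho,$$
which gives the result. ∎

### D Proof of Theorem 4

Keep $m$, $\varphi$, $M=m+p$ and $\epsilon=\delta(M)\asymp r_n$ from Section B.

*The selection ignores the largest observations.* Let $J'=M+12$, so that $\delta(J')=64\epsilon$ and $J'\le J$ for large $n$. Work on $\Omega_n(\mu)$, and suppose that $(m',g')$, with $m'\le m$, satisfies (2) on $(m',J']$. By (6) and (7),
$$|P_{g'}\Delta^2x(u)|\le6\delta(u)+55\epsilon\le7\delta(u)\qquad\text{on }(J',J].$$
So on $\Omega_n(\mu)$, $\widehat g$ equals the vector $\widetilde g$ selected when $J$ is replaced by $J'$.

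Since $n2^{-J'}=\lambda^2/\delta(J')^2$ and $2^pk\,r_n^2\to0$, we have $2^pk=o(n2^{-J'})$. Thus $\widetilde g$ is a function of $(V_{j,n})_{j>2^pk}$ for large $n$. By Rényi's representation, it is independent of the variables $E_i=i\log(V_{i+1,n}/V_{i,n})$, $i\le2^pk$, which are independent standard exponentials.

*Expansion of the Hill estimators.* Put $u_i^*=-\lg V_{i,n}$ and let $j=2^lk$ with $0\le l\le p$. On $\Omega_n(\mu)$, Step 1 of Section B gives $u_{j+1}^*\ge J'-1/2$. Hence, uniformly in $l$,
$$H(j)=\frac\gamma j\sum_{i\le j}E_i+W_j+O(\epsilon),\qquad W_j=\frac{\log2}j\sum_{i\le j}\{b(u_i^*)-b(u_{j+1}^*)\}.$$
Let $h(u)=(\log2)\,\mathbb E\{b(u+E_1/\log2)-b(u)\}$ and $\zeta_n=\sup_{u\ge m}|b'(u)|$, which tends to zero.

Given $u_{j+1}^*$, the unordered differences $u_i^*-u_{j+1}^*$ are independent copies of $E_1/\log2$. On $\{u_{j+1}^*\ge m\}$, the variable $W_j$ therefore has conditional mean $h(u_{j+1}^*)$ and conditional variance at most $2\zeta_n^2/j$. Moreover $h$ is $2\zeta_n$-Lipschitz on $[m,\infty)$, and $\mathbb E|u_{j+1}^*-\lg(n/j)|=O(j^{-1/2})$. Summing over $l$ gives
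$$\sum_l\widehat w_lW_{2^lk}=\frac{P_{\widehat g}h(\lg(n/k))}{1-\sum_l\widehat g_l}+O_{\mathbb P}(\zeta_n/\sqrt k).$$

*The remaining bias.* The function $v\mapsto P_{\widehat g}b(M+v)$ belongs to the finite-dimensional space spanned by the translates of $b$. The elements of this space are analytic and vanish at $+\infty$. So $\sup_{v>0}|\Delta^2f(v)|$ and $\sup_{v\ge0}|f(v)|$ are both norms on it, and they are equivalent. By (7), $\sup_{u\ge M}|P_{\widehat g}b(u)|=O(\epsilon)$ on $\Omega_n(\mu)$. The same bound follows for $P_{\widehat g}h$, and $\epsilon=o(k^{-1/2})$.

*The Gaussian limit.* We have shown that
$$\widehat H(k)-\gamma=\gamma\sum_{i\le2^pk}c_i(E_i-1)+o_{\mathbb P}(k^{-1/2}),\qquad c_i=\sum_{l:\,2^lk\ge i}\frac{w_l(\widetilde g)}{2^lk}.$$
Here $|c_i|\le3/k$ for all $i$, and $c_i\ge1/(2k)$ for $i\le k$. Consequently $\sum_i|c_i|^3/(\sum_ic_i^2)^{3/2}\le6/\sqrt k$. Also $k\sum_ic_i^2=\widehat\sigma^2$ on $\Omega_n(\mu)$. The Berry–Esseen theorem, applied conditionally on $\widetilde g$, completes the proof. ∎

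### E Proof of Theorem 5

Work on $\Omega_n(\mu)$. For large $n$, Theorem 2 gives
$$v^{Cr_n}\le\widehat q_{1-v}/q_{1-v}\le v^{-Cr_n}\qquad\text{for }0<v\le c_1(\log n)/n .$$
This proves (i).

Now let $\gamma<1$. If $f(v)\asymp v^{-\gamma}$ near zero, then as $\eta\downarrow0$, uniformly in small $v$,
$$\int_0^vs^{\pm\eta}f(s)\,ds=v^{\pm\eta}(1+O(\eta))\int_0^vf(s)\,ds,\tag{8}$$
because $\int_0^1|s^{\pm\eta}-1|s^{-\gamma}ds=O(\eta)$. Taking $f(v)=q_{1-v}$ proves (ii), in fact for all $1-\tau\le c_1(\log n)/n$.

For (iii) we first show that
$$\overline Y_n-\mathbb EY=O_{\mathbb P}(n^{\gamma-1/2}).\tag{9}$$
Let $\gamma'=\max(\gamma,1/2)$, and replace by zero the $Y_i$ with $|Y_i|>n^{\gamma'}\log n$. With probability tending to one this changes no observation. It changes the expectation by $O(n^{\gamma'-1})$. The truncated variables have second moment at most $n^{2\gamma'-1+o(1)}$. Bound their covariances by this moment up to a lag $C\log n$, and by the mixing inequality for bounded variables afterwards. Their average then has variance at most $n^{2\gamma'-2+o(1)}$. Since $\gamma'-1<\gamma-1/2$, (9) follows.

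We have $\xi_\tau\sim(\gamma^{-1}-1)^{-\gamma}q_\tau$ as $\tau\to1$ (Bellini and Di Bernardino [3]). Hence the maximizer $1-F(\xi_\tau)$ in (4) is of exact order $1-\tau$. For large $n$ it lies in the range that defines $\widehat\xi_\tau$. It is therefore enough to compare the numerators uniformly on that range.

Write the numerator in (4) as $A+S$, with $A=(1-\tau)\mathbb EY$, and its estimate as $\widehat A+\widehat S$. By (ii), $|\log(\widehat S/S)|=O(r_n|\log(1-\tau)|)$. Since $S\asymp v^{1-\gamma}$ and $r_n\log n\to0$,
$$\frac{1-\tau}{\min(S,\widehat S)}=O(n^{-\gamma}\log n).$$
So $A/S$ and $\widehat A/\widehat S$ are uniformly $o_{\mathbb P}(1)$. By (9) and the inequality $|1/\widehat S-1/S|\le|\log(\widehat S/S)|/\min(S,\widehat S)$,
$$\left|\frac{\widehat A}{\widehat S}-\frac AS\right|=O_{\mathbb P}(n^{-1/2}\log n)+o\big(r_n|\log(1-\tau)|\big).$$
As $r_n\ge n^{-1/2}$, the logarithm of $(\widehat A+\widehat S)/(A+S)$ is uniformly $O_{\mathbb P}(r_n|\log(1-\tau)|)$. This proves the claim for $\xi$. The claim for XES follows from (8) with $f(v)=\xi_{1-v}$. ∎

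### F Proof of Proposition 1

(i) The set $\mathcal A$ is closed under linear combinations, products, differentiation and increasing affine changes of variable. Put $y=c_2^\gamma2^{\gamma w}$. Taylor's formula for the logarithm gives
$$-\lg(1-F(y))=w+b_1(w)+O(2^{-\beta w}),\qquad b_1\in\mathcal A .$$
For large $u$, let $w(u)$ be the large solution of $w+b_1(w)=u$. Since $b_1'\to0$, taking generalized inverses yields $\ell(u)=\gamma\lg c_2+\gamma w(u)+O(2^{-\beta u})$.

Choose $\eta>0$ such that $b_1$ and $b_1'$ are $O(2^{-\eta u})$. The iterates $w_0=u$, $w_{i+1}=u-b_1(w_i)$ satisfy $w_i-w(u)=O(2^{-(i+1)\eta u})$. By induction and Taylor's formula for $b_1$ at $u$, each $w_i-u$ equals an element of $\mathcal A$ up to $O(2^{-\beta u})$. Take $i$ with $(i+1)\eta\ge\beta$.

(ii) Put $A=a_1Z_0^2+a_2$, $S=\sigma_0^2$ and $\Psi(s)=\mathbb EA^s$. There is a unique $\kappa>0$ with $\Psi(\kappa)=1$. Both $\mathbb P(S>y)$ and $\mathbb P(Y_0^2>y)$ are asymptotic to positive multiples of $y^{-\kappa}$ (Mikosch and Stărică [20]). Also $a_2<1$ and $S\ge\omega/(1-a_2)$. So $\mathcal M(s)=\mathbb ES^s$ is analytic for $\operatorname{Re}s<\kappa$.

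The function $\Psi$ is entire. Since $\log A$ has a density, the Riemann–Lebesgue lemma shows that $\Psi(s)\to0$ as $|\operatorname{Im}s|\to\infty$, uniformly on vertical strips. Thus $1-\Psi$ has finitely many zeros in each strip. On the line $\operatorname{Re}s=\kappa$ its only zero is $\kappa$, and this zero is simple by strict convexity.

Stationarity gives $\mathbb E(S-\omega)^s=\Psi(s)\mathcal M(s)$. Expand $(1-\omega/S)^s$ by Taylor's formula, using $\omega/S\le1-a_2$. For every $N\ge1$ we obtain
$$(1-\Psi(s))\,\mathcal M(s)=-\sum_{l=1}^{N-1}\binom sl(-\omega)^l\mathcal M(s-l)+\mathcal R_N(s).$$
Here $\mathcal R_N$ is analytic for $\operatorname{Re}s<\kappa+N$, with polynomial growth on closed vertical strips in that region. By induction on $N$, $\mathcal M$ extends meromorphically to $\mathbb C$. In each strip it has finitely many poles and grows polynomially as $|\operatorname{Im}s|\to\infty$.

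For $0<\operatorname{Re}s<\kappa$,
$$\int_0^\infty y^{s-1}\,\mathbb P(Y_0^2>y)\,dy=\frac{2^s\,\Gamma(s+1/2)}{s\sqrt\pi}\,\mathcal M(s).$$
The right side decays exponentially in vertical strips. We may therefore apply Mellin inversion and move the contour to any pole-free line $\operatorname{Re}s=N'>\kappa$. This writes $\mathbb P(Y_0^2>y)$ as a finite sum of terms $y^{-s_j}$ times polynomials in $\log y$, plus $O(y^{-N'})$.

The only pole with real part $\kappa$ is the simple pole at $\kappa$, and its contribution is positive by the tail equivalence above. Since $\mathbb P(Y_0>y)=\frac12\mathbb P(Y_0^2>y^2)$, part (i) applies with $\gamma=1/(2\kappa)$ and every $\beta$. ∎
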